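# How Many Behavioral Types Can Matchings Identify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of $r$ unobserved types chooses on $J\ge3$ occasions, independently conditional on type. The analyst knows which alternatives each type may choose, and all other parameters are free. Suppose that on occasion $j$ any $v_j$ types can be matched to distinct alternatives. For three occasions, Kops, Manzini, Mariotti and Pasichnichenko obtain generic identification when $v_1+v_2+v_3\ge 2r+2$. We determine how far this condition can be weakened. If every $v_j>10$, then $r\le\prod_j(v_j-10)/\sum_j(v_j-10)$ gives generic identification up to label swapping, for every zero pattern with these matchings. If $r>\prod_jv_j/(1+\sum_j(v_j-1))$, some such pattern leaves even the type distribution unidentified. With three occasions and a common $v$, the threshold therefore lies between $\sqrt{3r}-1$ and $\sqrt{3r}+10$.

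**JEL codes:** C38, D91
**Keywords:** stochastic choice, latent classes, structural zeros, matchings, tensor decomposition.

## 1 Introduction

A behavioral theory often says what a type will never choose and is silent on the frequencies of everything else. Kops, Manzini, Mariotti and Pasichnichenko [11] show that such a theory can be enough for identification. Their Theorem 10 concerns the joint distribution of choices on three occasions. It assumes that any $v_j$ types can be assigned distinct possible alternatives on occasion $j$. It concludes that the type shares and the type-level choice probabilities are generically identified if

$$v_1+v_2+v_3\ge 2r+2. \tag{1}$$

This asks for a great deal of heterogeneity. With a thousand types and a common $v$, any 668 types must be able to choose 668 different alternatives on each occasion. Inequality (1) comes from Kruskal's theorem [12], which is sharp as a statement about Kruskal ranks [6]. Is it also sharp as a statement about matchings?

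We show that it is far from sharp, and we find the correct requirement up to an additive constant. For a thousand types, $v=65$ suffices for every zero pattern, and $v=54$ does not.

The limit to any improvement comes from a simple example, in which occasion $j$ has exactly $v_j$ alternatives and every type may choose all of them. Our main result says that no zero pattern is much worse than this one. If the example would pass a parameter count with ten fewer alternatives per occasion, in the sense of inequality (4) below, then every pattern with the same matching numbers is generically identifiable. The supports may be sparse, unequal in size, and different across occasions. No choice matrix needs full column rank. The result holds for any number $J\ge3$ of occasions.

### 1.1 Related literature

The closest result is Theorem 10 of [11], which applies Kruskal's theorem in the manner of Allman *et al.* [2]. Lovitz and Petrov [13] generalize Kruskal's condition, but for three occasions their inequality still limits $r$ to a linear function of the numbers of alternatives. Domanov and De Lathauwer [7] give further algebraic certificates of uniqueness, and Wang and Yuan [17] give one that uses supports and nonnegativity. Gu and Xu [8] study latent class models with equality restrictions. These papers do not determine what the matching numbers alone guarantee.

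Without structural zeros, generic uniqueness close to the parameter count is known. See Strassen [15], Bocci *et al.* [3], and Taveira Blomenhofer and Casarotti [16]. A model with zeros lies in a proper subvariety of the unrestricted model, so these theorems do not cover it. Nor does a linear compression of the alternatives generally make its choice matrices generic (Section 4.2).

We borrow several ideas from that literature. The use of tangent spaces to prove uniqueness follows Chiantini and Ottaviani [5]. Our induction on occasions is the splitting method of Abo *et al.* [1]. Setting aside one coordinate and then using a trisecant lemma [4] follows [3, 15]. The differentiation step in Lemma 2 is in the spirit of Rado's theorem on independent transversals [14]. Our contribution is to prove the necessary independence and trisecant statements from the matching hypothesis alone.

## 2 Framework and definitions

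Let $T$ be a set of $r$ types. On occasion $j\in\{1,\dots,J\}$, where $J\ge3$, the finite set of alternatives is $X_j$. Type $t$ is *possible* at the alternatives in a known nonempty set $N_j(t)\subseteq X_j$. The family of these sets is the *pattern*.

A parameter $\theta\in\Theta$ consists of a probability vector $\pi$ on $T$ and matrices $M_1,\dots,M_J$. Column $m_{j,t}$ of $M_j$ is any probability vector that vanishes outside $N_j(t)$. The analyst observes

$$\Phi(\theta)=\sum_{t\in T}\pi_t\,m_{1,t}\otimes\cdots\otimes m_{J,t}. \tag{2}$$

**Definition 1.** The model is *generically identifiable* if, for every $\theta$ outside a proper subvariety of $\Theta$, each $\theta'\in\Theta$ with $\Phi(\theta')=\Phi(\theta)$ is obtained from $\theta$ by permuting the types.

**Definition 2.** A *matching* of a set of types on occasion $j$ assigns them distinct alternatives at which they are possible. For $1\le v\le r$, occasion $j$ is *$v$-matchable* if every set of $v$ types has a matching.

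Say that $Y\subseteq X_j$ *confines* $t$ if $N_j(t)\subseteq Y$. By Hall's theorem [9], $v$-matchability is equivalent to:

**(H)** A set $Y$ of fewer than $v$ alternatives confines at most $|Y|$ types.

## 3 The threshold for generic identifiability

We begin with the obstruction. It is the usual parameter count, with the observation that the failure reaches $\pi$ itself.

**Theorem 1.** *Let $1\le v_j\le r$ for all $j$, and suppose*

$$r>\frac{\prod_jv_j}{1+\sum_j(v_j-1)}. \tag{3}$$

*There is a pattern in which each occasion $j$ is $v_j$-matchable and, for generic parameters, a continuum of type distributions is consistent with the data.*

*Proof.* See Appendix A.1. ∎

The main result shows that this obstruction is nearly the only one.

**Theorem 2.** *Suppose each occasion $j$ is $v_j$-matchable, with $v_j>10$, and*

$$r\le\frac{\prod_j(v_j-10)}{\sum_j(v_j-10)}. \tag{4}$$

*Then the model is generically identifiable.*

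*Proof.* See Appendices A.2–A.7. ∎

The proof gives each type a primary and a secondary alternative on one occasion, spreading both evenly, and lets the weight on the secondary alternative tend to zero. In the limit, local identification splits into one problem for each alternative. Condition (H) on the other occasions solves each of these problems. The argument survives the deletion of one alternative, and this lets us also exclude distant parameter values.

**Corollary 1.** *Let $1\le v\le r$ and $v^*=(Jr)^{1/(J-1)}$. If $v\ge v^*+10$, every pattern with $J$ $v$-matchable occasions is generically identifiable. If $v\le v^*-1$, some such pattern is not.*

*Proof.* See Appendix A.8. ∎

Thus the largest number of types for which $v$-matchability guarantees identification is asymptotic to $v^{J-1}/J$, for fixed $J$ and growing $v$. With three occasions it is asymptotic to $v^2/3$, whereas (1) gives about $3v/2$.

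*Remark 1.* For three occasions and a common $v$, (4) improves on (1) once $v\ge20$. Some gap between the parameter count and a sufficient condition is unavoidable. For example, rank five in format $3\times4\times4$ passes the count but generically has infinitely many decompositions [3, Section 7].

## 4 Applications

### 4.1 Avoidance

On each of three occasions there are $n\ge3$ alternatives, and $r\ge n$. Each type refuses two alternatives, and different types refuse different pairs. A set of $n-1$ alternatives confines at most $n-1$ types, a set of $n-2$ confines at most one, and smaller sets confine none. Every occasion is therefore $n$-matchable.

For $n=100$, condition (1) covers up to 149 types. Theorem 2 covers up to 2,700, however the pairs are allocated. Beyond 3,424 types the model has more parameters than the data have dimensions.

### 4.2 Limited consideration

There are 47 product categories with 47 brands each, indexed by $\mathbb F_{47}^2$. A type is a polynomial $f$ over $\mathbb F_{47}$ of degree at most two, and it considers only brand $f(x)$ in category $x$. This gives $r=103{,}823$ types, each possible at 47 of the 2,209 alternatives.

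Two consideration sets share at most two alternatives, so $k\le24$ types together consider at least $k(48-k)$ alternatives. Hence the pattern is 576-matchable. Since $566^2/3>r$, three occasions give generic identification. On menus of this size, (1) cannot cover more than 3,312 types.

This example cannot be reduced to a model without zeros by compressing to 576 alternatives. The products $GM_j$, with $G$ of size $576\times2209$, depend on at most $47r+576\cdot2209$ parameters, far fewer than the $576r$ entries of the product.

## 5 Concluding remarks

Matching conditions identify far more types than Kruskal's inequality suggests. Up to ten alternatives per occasion, their limit is the parameter count of the smallest menus that could satisfy them.

The conclusion is generic, and competing parameters must respect the same pattern. The proof uses the freedom of the positive probabilities, so it does not cover the type–state model of [11]. We have not optimized the constant ten. We leave open whether the pattern without zeros is exactly the worst case.

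## A Proofs

The *tangent space* at $m_1\otimes\cdots\otimes m_J$ is the sum of the $J$ spaces obtained by replacing one factor $m_j$ with all of $\mathbb R^{X_j}$. Write $\mathcal T_t$ for the tangent space at the product of the columns of type $t$. Subspaces are *independent* if their sum is direct. The unit vector of alternative $x$ is $e_x$.

### A.1 Proof of Theorem 1

Take $|X_j|=v_j$ and $N_j(t)=X_j$. Drop the constraint $\sum_t\pi_t=1$ for the moment. Interior parameters are then $r$-tuples of positive product tensors, $\Phi$ is their sum, and $\pi_t$ is the entry sum of the $t$-th tensor.

Choose a point where $d\Phi$ has maximal rank. Since $\dim\mathcal T_t=1+\sum_j(v_j-1)$, (3) gives $\xi_t\in\mathcal T_t$ with $\sum_t\xi_t=0$ and some $\xi_l\ne0$. Choose a positive product tensor $g$ with $\langle g,\xi_l\rangle\neq0$, and multiply all tensors entrywise by $g$. This preserves the rank of $d\Phi$ and produces a kernel direction along which $\pi_l$ changes.

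The generic rank of $(d\Phi,d\pi)$ therefore exceeds that of $d\Phi$. Both ranks are invariant under scaling $\pi$, so this also holds at generic points with $\sum_t\pi_t=1$. By the constant rank theorem, $\pi$ takes a continuum of values on the fiber through such a point. Total mass is constant on the fiber, so the fiber lies in $\Theta$. ∎

### A.2 Preliminaries

In A.2–A.6 the columns are not normalized. Each has support exactly $N_j(t)$, and all nonzero entries are algebraically independent over $\mathbb Q$. We use three standard tools.

**(C) Capacities.** Give each type a set of options and each option an integer capacity. By Hall's theorem, the types can be assigned to options if and only if, for each set $Y$ of options, the types with all their options in $Y$ do not outnumber the capacity of $Y$.

In particular, on a $v$-matchable occasion, up to $vq$ types can be assigned to possible alternatives with at most $q$ per alternative. If one alternative is deleted and $q\ge2$, the same holds for up to $(v-1)q$ types that still have a possible alternative. This is because a set $Y$ with $|Y|\le v-2$ then confines at most $|Y|+1$ types.

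**(S) Specialization.** Suppose a list of vectors depends polynomially on the entries of one occasion, with coefficients in the field generated by the other entries. If some real values of those entries, zeros allowed, make the list independent, then it is independent. It is enough to find a sequence of values along which invertible recombinations of the list converge to an independent list.

**(D) Differentiation.** The partial derivative with respect to one of several algebraically independent real numbers extends to a derivation of $\mathbb R$. It can therefore be applied, with the product rule, to any identity between real tensors.

By (S), the minor associated with a matching is nonzero, so any $v_j$ columns of occasion $j$ are independent. More generally, for a set $I$ of occasions,

$$\text{any }\textstyle\prod_{j\in I}v_j\text{ or fewer of the tensors }\bigotimes_{j\in I}m_{j,t}\text{ are independent.} \tag{5}$$

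To see this, assign the types evenly on one occasion by (C), specialize their columns to the assigned unit vectors, and use induction on $|I|$.

### A.3 Independence on two occasions

Fix a $v$-matchable occasion with alternatives $X$, supports $N(t)$ and columns $b_t\in B=\mathbb R^X$. Fix another, $v'$-matchable occasion with columns $c_t\in C$. Put $z_t=b_t\otimes c_t$. For a set $K$ of types, let $B_K$ and $C_K$ be the spans of their columns, and let $U_K=B_K\otimes C+B\otimes C_K$.

**Lemma 1.** *Let $|K|=k$, $u=v-k$ and $p=v'-k$. Assume $u\ge3$, $p\ge k/2+2$ and $u+p\ge k+3$. Let $m$ match $K$ onto $X_K\subseteq X$. Suppose $S$ is disjoint from $K$ and the $z_t$, $t\in S$, are dependent modulo $U_K$. Then there is $Y\subseteq X\setminus X_K$ with $|Y|\ge u$ such that $X_K\cup Y$ confines more than $p|Y|-u$ types of $S$.*

*Proof.* Suppose there is no such $Y$. For $y\notin X_K$, let $S_y$ be the set of types of $S$ confined to $X_K\cup\{y\}$. Choose $y^*$ maximizing $|S_{y^*}|$, and choose $F\subseteq S_{y^*}$ of size $\min(u,|S_{y^*}|)$. Let $m'$ be a matching of $K\cup F$.

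For $l\in K$, specialize $b_l$ to
$$b_l(\varepsilon)=e_{m(l)}+\tfrac12e_{m'(l)}+\varepsilon b_l .$$
At $\varepsilon=0$, the submatrix on $X_K$ is the identity plus half a partial permutation matrix, so it is invertible. For small $\varepsilon$, we can thus identify $B/B_K(\varepsilon)$ with $\mathbb R^{X\setminus X_K}$. Order these coordinates, and give the types of $S$ options as follows.

- For $f\in F$, specialize $b_f$ to $e_{m'(f)}$. Starting from $m'(f)$, replace $m(l)$ by $m'(l)$ until an alternative $y(f)\notin X_K$ is reached. Since $m'$ is injective, these chains are disjoint and do not cycle. At $\varepsilon=0$, the class of $b_f$ is a nonzero multiple of $e_{y(f)}$. The only option of $f$ is $y(f)$.
- If $t\notin F$ is confined to $X_K$, keep $b_t$. Its class is nonzero for all but finitely many $\varepsilon$, because the original columns of $K\cup\{t\}$ are independent. Along a sequence $\varepsilon\to0$, all these classes converge after normalization. The only option of $t$ is the first nonzero coordinate of its limit.
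- Any other $t$ has options $N(t)\setminus X_K$. We specialize $b_t$ to the unit vector of the option it receives.

We check (C) with capacity $p$. Among the types with all options in $Y$, at most $\min(|Y|,u)$ lie in $F$, and the rest are confined to $X_K\cup Y$.

If $|Y|\ge u$, there are at most $p|Y|$ such types by supposition. If $2\le|Y|<u$, (H) bounds their number by $2|Y|+k\le p|Y|$. If $Y=\{y\}$, (H) gives $|S_y\cup S_{y^*}|\le k+2$. When $|F|=u$, this yields $|S_y\setminus F|\le k+2-u\le p-1$. Otherwise $F=S_{y^*}$, and $|S_y\setminus F|\le\min(|F|,k+2-|F|)\le p-1$.

So an assignment exists. The limiting tensors have the form $\beta_t\otimes\bar c_t$, where $\bar c_t\in C/C_K$ and the first nonzero coordinate of $\beta_t$ is the option assigned to $t$. In a nontrivial relation among them, the earliest option involved would give a relation among at most $p$ of the $\bar c_t$. There is none, since $k+p=v'$. By (S), the $z_t$, $t\in S$, are independent modulo $U_K$, a contradiction. ∎

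The next lemma supplies the sharp leading constant.

**Lemma 2.** *Let $v\le v'$, let $V$ be a set of $n$ types, and let $s\ge1$ be an integer. Put $u=v-2s$ and $p=v'-2s$, and assume*

$$u\ge3,\qquad (u-1)(p-2)\ge(s+\tfrac74)^2,\qquad n+s(s+3)\le(v-s-1)(v'-s). \tag{6}$$

*Let $G\subseteq V$ with $|G|\le s$. Consider a graph on $V\setminus G$ with at most $s(s+3)/2$ edges, all degrees below $s$, and a vertex cover $H$ with $|H|\le s$. Then the following list is independent modulo $U_G$: the $z_t$ for $t\in V\setminus G$, and both $b_i\otimes c_l$ and $b_l\otimes c_i$ for each edge $\{i,l\}$.*

*Proof.* Pad $G$ and $H$ to size $s$ with new types that are possible everywhere and contribute nothing to the list. This preserves matchability and only enlarges $U_G$. Put $K=G\cup H$, and let $m$ match $K$ onto $X_K$. By (6) and the AM–GM inequality, $u+p>2s+6$. Since $p\ge u$, also $p>s+3$. Thus Lemma 1 applies to $K$, and $v'>3s$.

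Suppose there is a nontrivial relation modulo $U_G$. Let $S$ consist of those $t\notin K$ for which $z_t$ has a nonzero coefficient.

First suppose $S$ is empty. Project $C$ to $C/C_K$. For each $h\in H$, the terms $b_h\otimes c_l$ with $l\notin H$ must then sum to zero, because the $b$-columns of $K$ are independent. Their coefficients vanish since $3s<v'$. What remains is $\sum_{h\in H}\beta_h\otimes c_h\in U_G$, where each $\beta_h$ combines at most $s$ columns outside $G$. This forces $\beta_h\in B_G$, and the remaining coefficients vanish since $2s<v$. Hence $S$ is not empty.

The $z_t$, $t\in S$, are dependent modulo $U_K$. Take $Y$ from Lemma 1 and write $|Y|=u-1+g$, with $g\ge1$. Let $S_0$ consist of the types in $S$ that are confined to $X_K\cup Y$ and isolated in the graph. Each non-isolated type of $S$ has its own edge to $H$, so

$$|S_0|>p(u-1+g)-u-s(s+3)/2. \tag{7}$$

Let $L$ be the span of $U_G$ and the list. For $t\in S_0$ and $y\in N(t)$, differentiate the relation with respect to the entry $b_t(y)$. Among the list and the generators $b_l\otimes e_x$ and $e_x\otimes c_l$ of $U_G$, only $z_t$ depends on that entry. Therefore $e_y\otimes c_t\in L$.

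Put $q=v-s-1$ and $w=v'-s$, so that $q\le w=p+s\le2p$. The set $Z=(X_K\cup Y)\setminus m(G)$ has $q+g$ elements, and its unit vectors are independent modulo $B_G$. Let $n_y$ be the number of types of $S_0$ possible at $y$. The list is dependent modulo $U_G$, so (6) gives
$$\sum_{y\in Z}\min(n_y,w)\le\dim(L/U_G)<qw .$$

Let $Z_0$ consist of $g$ elements of $Z$ with the smallest $n_y$. Each has $n_y<w$, since otherwise the other $q$ elements would contribute $qw$. Averaging gives
$$\sum_{y\in Z_0}n_y\le\frac{gqw}{q+g}\le\frac{gw^2}{w+g}\le pg+\frac{s^2}2 .$$
The last inequality holds because $(pg+s^2/2)(w+g)-gw^2\ge\frac w2(g-s)^2$.

The types of $S_0$ that are possible nowhere in $Z_0$ are confined to $(X_K\cup Y)\setminus Z_0$, which has $v-1$ elements. By (H), $|S_0|\le v-1+pg+s^2/2$. Together with (7), this gives $(u-1)(p-2)<s^2+\frac72s+1$, contrary to (6). ∎

### A.4 Primary and secondary alternatives

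**Lemma 3.** *Let the types of $S$ have nonempty supports $N(t)$. Suppose each set $Y$ of at most $v-2$ alternatives confines at most $|Y|+1$ of them. Let $s\ge2$ be an integer with $2s+1\le v$ and $|S|\le(s-1)(v-2)$. Then there are $x(t),y(t)\in N(t)$ with the following properties, where $t$ is called a loop if $x(t)=y(t)$.*

*(i) Each alternative equals $x(t)$ for at most $s$ types.*

*(ii) Each alternative equals $y(t)$ for at most $s$ non-loops.*

*(iii) If two types are loops at the same alternative $z$, both have support $\{z\}$.*

*Proof.* Choose $x$ by (C). At most two types have support $\{z\}$. Whenever there are two, make one a loop and set it aside. Give each remaining type the options $N(t)\setminus\{x(t)\}$, each of capacity $s$, and the option "loop at $x(t)$", of capacity one. Any assignment satisfies (ii) and (iii).

If there is no assignment, take a minimal set $S'$ with $|S'|>s|Y|+|Z|$, where $Y=\bigcup_{t\in S'}(N(t)\setminus\{x(t)\})$ and $Z=x(S')$. By minimality, each $z\in Z$ equals $x(t)$ for at least two types of $S'$. They do not both have support $\{z\}$, so $Y\neq\varnothing$.

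Put $q=v-2-|Y|$. Then $|Z|<|S|-s|Y|\le(s-1)q$. Split $Z$ into at most $s-1$ parts, each of size $q$ except possibly one smaller part. The types of $S'$ with $x(t)$ in a part $Z'$ are confined to $Y\cup Z'$, so there are at most $|Y|+|Z'|+1$ of them.

If there is only one part, then $|S'|\le|Z|+|Y|+1\le|Z|+s|Y|$, a contradiction. Otherwise a full part gives $2q\le|Y|+q+1$, and hence $|Y|+1\ge(v-1)/2\ge s$. Then $|S'|\le|Z|+(s-1)(|Y|+1)\le|Z|+s|Y|$, again a contradiction. ∎

### A.5 Independence of tangent spaces

Order the occasions so that $v_1\ge\dots\ge v_J>10$, and put $\alpha_j=v_j-10$. Write $A=\mathbb R^{X_1}$, $a_t=m_{1,t}$ and $z_t=\bigotimes_{j\ge2}m_{j,t}$. If $U_t$ is the tangent space at $z_t$, then
$$\mathcal T_t=A\otimes z_t+a_t\otimes U_t .$$
Given a set $S$ of types, let $W=\operatorname{span}\{z_t:t\in S\}$. From here on, a bar denotes reduction modulo $W$.

**Lemma 4.** *Let $S$ and $R$ be disjoint sets of types. Suppose there are real $\sigma,\tau\ge0$ with*
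$$|S|\le\sigma+2,\qquad|R|\le\tau+4,\qquad\sigma\textstyle\sum_j\alpha_j+\tau\le\prod_j\alpha_j. \tag{8}$$

*(i) The spaces $\mathcal T_t$, $t\in S$, and the lines through $a_t\otimes z_t$, $t\in R$, are independent.*

*(ii) The $z_t$, $t\in S$, are independent. For $t\in S$ we have $U_t\cap W=\mathbb Rz_t$. The spaces $\bar U_t$ of any three types in $S$ have zero intersection.*

*(iii) Suppose $R=\varnothing$, fix $x_0\in X_1$, and let $\hat a_t$ be $a_t$ with coordinate $x_0$ deleted. Call two types of $S$ twins if their vectors $\hat a_t$ have the same one-element support. If $\sum_{t\in S}\hat a_t\otimes\bar\xi_t=0$ with $\xi_t\in U_t$, then $\bar\xi_t=0$ unless $\hat a_t=0$ or $t$ has a twin.*

*Proof.* We treat two variants together. Either $x_0$ is deleted and $R=\varnothing$, or nothing is deleted and $\hat a_t=a_t$. Let $S'=\{t\in S:\hat a_t\ne0\}$. Partition $S'$ into *blocks*, each a pair of twins or a single type without a twin. By (H), no type has two twins, and there are no twins when nothing is deleted. For a block $Q$, put $U_Q=\sum_{t\in Q}U_t$, and let $\hat a_Q$ be the vector $\hat a_t$ of one of its members. We prove (ii) and the following claim.

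**(∗)** The spaces $\hat a_Q\otimes\bar U_Q$ and the vectors $\hat a_t\otimes\bar z_t$, $t\in R$, are independent, and these vectors are nonzero.

The claim gives (iii) at once. For (i), delete nothing and reduce a relation modulo $A\otimes W$. By (∗) and (ii), the terms from $R$ vanish and the term from $\mathcal T_t$ lies in $A\otimes z_t$. The $z_t$ are independent, so all terms vanish.

We use induction on $J$. In both cases below, first apply (C) to assign $R$ to alternatives $x\in X_1$ in sets $R_x$ of size at most $\lfloor\tau/\alpha_1\rfloor+2$, and specialize $\hat a_t=e_x$ for $t\in R_x$.

*Case $J=3$: the numerical conditions.* Write $\alpha=\alpha_1$, $\gamma=\alpha_2$, $\beta=\alpha_3$ and $\rho=\sigma/\alpha$. Let $b_t$ and $c_t$ be the columns of occasions 3 and 2, so that $v=\beta+10$ and $v'=\gamma+10$. Set
$$s=\Big\lceil\frac{\sigma+2}{v_1-2}\Big\rceil+1,\qquad\text{so that}\qquad 2\le s<\rho+\tfrac{20}9 .$$
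We check (6) for $V=S\cup R_x$. By (8), $\rho\le\beta\gamma/(\beta+2\gamma)$. Hence
$$\beta-2\rho\ge\frac{\beta^2}{\beta+2\gamma},\qquad\gamma-2\rho\ge\frac{\gamma^2}{\beta+2\gamma},\qquad(\beta-2\rho)(\gamma-2\rho)\ge\rho^2 .$$
Now $u-1>\beta-2\rho+\frac{41}9$ and $p-2>\gamma-2\rho+\frac{32}9$. So $u\ge3$, and therefore $2s+1\le v_1$. Since $41\cdot32>36^2$, the Cauchy–Schwarz inequality gives
$$(u-1)(p-2)>(\rho+4)^2>(s+\tfrac74)^2 .$$

Next, (8) gives $n\le\sigma+\tau/\alpha+4\le\beta\gamma-\rho(\beta+\gamma)+4$. Using $\rho\le(\beta+\gamma)/4$, we obtain
$$n+s(v+v'+2)\le\beta\gamma+8(\beta+\gamma)+53<(v-1)v' ,$$
which implies the last inequality in (6).

*Case $J=3$: part (ii).* Apply Lemma 2 with no edges and $|G|\le2$. The $z_t$ are independent, and $U_G\cap W$ is spanned by the $z_t$ with $t\in G$. It follows that, for distinct $t,l\in S$,
$$U_t\cap(U_l+W)=\operatorname{span}\{z_t,\ b_t\otimes c_l,\ b_l\otimes c_t\}.$$
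For two different values of $l$, these spaces meet in $\mathbb Rz_t$. This proves (ii).

*Case $J=3$: the claim.* Apply Lemma 3 to $S'$, with the supports of the $\hat a_t$ and with $v_1$ in place of $v$. Regard each non-loop $t$ as an edge of a bipartite multigraph, joining $x(t)$ on the left to $y(t)$ on the right. König's theorem [10] says that a bipartite multigraph of maximum degree at most $s$ has a proper edge coloring with $s$ colors. Let $\kappa(t)\in\{1,\dots,s\}$ be such a coloring, and give loops color $0$. Specialize
$$\hat a_t=e_{x(t)}+\varepsilon^{\,s+1-\kappa(t)}e_{y(t)}\ \text{ for non-loops},\qquad\hat a_t=e_{x(t)}\ \text{ for loops}.$$

Let $G_x=\{t\in S':x(t)=x\}$. Extend the $b$-columns and the $c$-columns of $G_x$ by unit vectors to bases of $B$ and $C$. Let $\mathcal B_x$ be the set of products of basis vectors that lie in $U_{G_x}$, omitting the $z_t$, $t\in G_x$. For a block $Q\subseteq G_x$, the space $\bar U_Q$ is spanned by the $\bar\eta$ with $\eta\in\mathcal B_x\cap U_Q$. It suffices to show that all the corresponding vectors $\hat a_Q\otimes\bar\eta$, together with the vectors from $R$, are independent.

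An element $\eta\in\mathcal B_x$ occurs for a single block unless it is $b_h\otimes c_i$ or $b_i\otimes c_h$, with $h,i\in G_x$ in different blocks. Such types have different colors, by Lemma 3(iii). Say $\kappa(i)<\kappa(h)$. Keep $\hat a_i\otimes\bar\eta$, and replace $\hat a_h\otimes\bar\eta$ by
$$\varepsilon^{-(s+1-\kappa(h))}(\hat a_h-\hat a_i)\otimes\bar\eta ,$$
which tends to $e_{y(h)}\otimes\bar\eta$ as $\varepsilon\to0$.

Every limiting vector now has a unit vector as its first factor. The second factors attached to $e_x$ are the classes of:

- the elements of $\mathcal B_x$;
- the $z_t$ with $t\in R_x$;
- $b_h\otimes c_i$ and $b_i\otimes c_h$, where $h$ is a non-loop with $y(h)=x$, and $i\in G_{x(h)}$ has a lower color.

The pairs $\{h,i\}$ in the last item form a graph on $(S\cup R_x)\setminus G_x$. Its edges stay within sets $G_{x'}$, so its degrees are below $s$. The types $h$ form a vertex cover of size at most $s$, and they have distinct colors. A type of color $\kappa$ has at most $\kappa+1$ types of lower color in its set, of which at most two are loops. So there are at most $\sum_{\kappa=1}^s(\kappa+1)=s(s+3)/2$ edges.

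Apply Lemma 2 with $G=G_x$. Since $\mathcal B_x\cup\{z_t:t\in G_x\}$ is a basis of $U_{G_x}$, the second factors attached to $e_x$ are independent modulo $W$. By (S), the claim follows.

*Case $J\ge4$.* By (C), assign $S'$ to undeleted alternatives in sets $G_x$ of size at most $\lfloor\sigma/\alpha_1\rfloor+2$. Specialize $\hat a_t=e_x$ on $G_x$. On occasions $2,\dots,J$, the sets $G_x$ and $(S\setminus G_x)\cup R_x$ satisfy (8) with
$$\sigma'=\sigma/\alpha_1,\qquad\tau'=\sigma+\tau/\alpha_1 .$$
By induction, the spaces $U_t$, $t\in G_x$, and the lines through $z_t$, $t\in(S\setminus G_x)\cup R_x$, are independent. With (S), this gives (∗). The same induction hypothesis applies with any set of at most two types of $S$ in place of $G_x$, which gives (ii). ∎

### A.6 Product tensors in the span

**Lemma 5.** *Let $b_t\in B$ be the columns of a $v$-matchable occasion. Let $c_t\in C$ be the products of the columns over a fixed set of other occasions, and suppose any $v'$ or fewer of the $c_t$ are independent. If $v,v'>10$ and $r\le(v-1)(v'-1)$, then every nonzero $b\otimes c$ in the span of the $b_t\otimes c_t$ is a multiple of one of them.*

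*Proof.* Suppose $b\otimes c=\sum_{t\in S}\lambda_tb_t\otimes c_t$, with $|S|\ge2$ and all $\lambda_t\ne0$. Sylvester's rank inequality gives $1\ge\min(|S|,v)+\min(|S|,v')-|S|$, which forces $|S|\ge v+v'-1$.

Let $S_y$ be the set of types of $S$ possible at $y$, and put $n_y=|S_y|$. Call $y$ *small* if $1\le n_y\le v'/2$, and *large* if $n_y>v'/2$. For small $y$, row $y$ of the identity expresses a nonzero multiple of $c$ using exactly the $c_t$ with $t\in S_y$. Two such expressions involve at most $v'$ types, so all small $y$ have the same $S_y$.

Let $Y$ consist of the $v-1$ large alternatives with the greatest $n_y$, or of all large alternatives if there are fewer. Let $Z$ consist of the other large alternatives. By (H),
$$|S|\le v'/2+(v-1)+\sum_{y\in Z}n_y. \tag{9}$$
Hence $Z\ne\varnothing$ and $|Y|=v-1$.

Differentiate the identity with respect to $b_t(y)$, for $t\in S_y$, and project to $(B/\mathbb Rb)\otimes(C/\mathbb Rc)$. The image of $e_y\otimes c_t$ lies in the image of $\operatorname{span}\{b_i\otimes c_i:i\in S\}$, which has dimension at most $|S|-1$. Choose $y_0$ with $b(y_0)\ne0$. The other unit vectors are independent modulo $b$, so
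$$\sum_{y\text{ large},\,y\ne y_0}\big(\min(n_y,v')-1\big)\le|S|-1<(v-1)(v'-1). \tag{10}$$

Each summand is at least $(v'-1)/2$, so $|Z|\le v-1$. Also $n_y<v'$ on $Z$, since otherwise at least $v-1$ summands would equal $v'-1$. Omitting $y_0$ costs at most $v'-1$. The left side of (10) is therefore at least
$$(v-3)(v'-1)/2+\sum_{y\in Z}n_y-(v-1).$$
Combining this with (9) gives $(v-4)(v'-5)\le11$, which is false. ∎

### A.7 Proof of Theorem 2

Take free coordinates on $\Theta$ by omitting one entry of each probability vector. Let $\theta$ have algebraically independent free coordinates. Rescaling its columns by further independent transcendentals puts us in the setting of A.2 without changing any span or tangent space. By (4), Lemma 4 applies with $S=T$, $R=\varnothing$, $\sigma=r$ and $\tau=0$. Put $\mathcal T=\sum_t\mathcal T_t$.

Suppose $\Phi(\theta')=\Phi(\theta)=P$, and mark the objects belonging to $\theta'$ with primes.

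*Step 1: $\theta'$ has algebraically independent free coordinates, and $e_x\otimes z'_t\in\mathcal T$ for all $x\in N_1(t)$.*

By Lemma 4(i), a direction in the kernel of $d\Phi$ at $\theta$ fixes each summand of (2) to first order. Taking marginals shows that the direction is zero. By the Jacobian criterion, the entries of $P$ have transcendence degree $\dim\Theta$. They lie in the field generated by $\theta'$, which proves the first assertion.

Apply (D) to a free coordinate of $\theta'$. The identity $\Phi(\theta')=\Phi(\theta)$ shows that the corresponding partial derivative of $\Phi$ at $\theta'$ lies in $\mathcal T$. So does $P$. The tensor $P$ and the derivatives in $\pi'$ span all the $a_t'\otimes z_t'$. Adding the derivatives in $a'_t$ gives every $e_x\otimes z'_t$ with $x\in N_1(t)$.

*Step 2: tensors in $\mathcal T$ supported on one alternative.*

Call a set $Q$ of one or two types *tight* if $N_1(Q)=\bigcup_{t\in Q}N_1(t)$ has exactly $|Q|$ elements. For $x\in X_1$, put $E_x=\{\zeta:e_x\otimes\zeta\in\mathcal T\}$. We claim that either $E_x\subseteq W$, or $E_x\subseteq W+U_{l(x)}$ for some type $l(x)$ that is possible at $x$ and belongs to a tight set.

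For $\zeta\in E_x$, write $e_x\otimes\bar\zeta=\sum_ta_t\otimes\bar\xi_t$ with $\xi_t\in U_t$, and delete coordinate $x$. By Lemma 4(iii), $\bar\xi_t=0$ except for a type with support $\{x\}$ or a pair of twins. By (H), there is at most one such type or pair, and not both.

If there is neither, then $\zeta\in W$. If there is a type with support $\{x\}$, take it as $l(x)$. Twins form a tight pair on some set $\{x,x'\}$, and coordinate $x'$ shows that each of their two vectors $\bar\xi_t$ is a multiple of the other. At least one twin is possible at $x$, and we take it as $l(x)$.

*Step 3: the types that belong to tight sets have a matching.*

Call $x$ *reserved* if some type has support $\{x\}$, and match that type to $x$. Any other type in a tight set lies in a unique tight pair $Q$, by (H). Match $Q$ onto $N_1(Q)$. Members with two possible alternatives receive unreserved ones, because $N_1(Q)$ confines no type outside $Q$.

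It remains to see that two distinct tight pairs cannot share an unreserved alternative. By (H), their sets of alternatives differ. If these sets meet in $x$, their union has three elements, so the pairs have a common type. That type has support $\{x\}$, so $x$ is reserved.

*Step 4: every $z'_t$ lies in $W$.*

Let $D=\{t:z_t'\notin W\}$ and take $t\in D$. By Steps 1 and 2, $0\ne\bar z'_t\in\bar U_{l(x)}$ for every $x\in N_1(t)$. By Lemma 4(ii), $l(x)$ takes at most two values on $N_1(t)$. Hence $N_1(t)\subseteq N_1(Q\cup Q')$ for some tight sets $Q$ and $Q'$. Now
$$|N_1(Q\cup Q')|\le|Q|+|Q'|-|Q\cap Q'|=|Q\cup Q'| ,$$
so (H) forces $t\in Q\cup Q'$.

By Step 3, $D$ has a matching, so the $a'_t$, $t\in D$, are independent. But $P\in A\otimes W$ gives $\sum_{t\in D}\pi'_ta'_t\otimes\bar z'_t=0$, and every $\pi_t'$ is nonzero. Therefore $D$ is empty.

*Step 5: conclusion.*

Apply Lemma 5 with $v=v_J$ and $v'=v_2\cdots v_{J-1}$. Its hypotheses follow from (5) and $r\le\alpha_2\cdots\alpha_J$. Each $z'_t$ is thus a multiple of some $z_{\varphi(t)}$, and they are equal because both have entry sum one. The $z'_t$ are independent, by Lemma 4(ii) applied to $\theta'$, so $\varphi$ is a permutation. Comparing coefficients in $P$ gives $\pi'_ta'_t=\pi_{\varphi(t)}a_{\varphi(t)}$. Taking marginals, $\theta'$ is a relabeling of $\theta$.

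By the Tarski–Seidenberg theorem, the set of unidentified parameters is semialgebraic. It misses the dense set of points with algebraically independent coordinates, so it has empty interior. It therefore lies in a proper subvariety. ∎

### A.8 Proof of Corollary 1

For a common $v$, (4) reads $Jr\le(v-10)^{J-1}$, which gives the first statement. If $v\le v^*-1$, then $Jr\ge(v+1)^{J-1}$. For $v=1$ this gives $r>1$, which is (3). For $v\ge2$,
$$r\big(1+J(v-1)\big)>(v+1)^{J-1}(v-1)\ge v^{J-3}(v+1)^2(v-1)>v^J ,$$
so Theorem 1 applies. ∎

## References

[1] Abo, H., G. Ottaviani, and C. Peterson (2009) "Induction for Secant Varieties of Segre Varieties," *Transactions of the American Mathematical Society* 361: 767–792.

[2] Allman, E. S., C. Matias, and J. A. Rhodes (2009) "Identifiability of Parameters in Latent Structure Models with Many Observed Variables," *Annals of Statistics* 37: 3099–3132.

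[3] Bocci, C., L. Chiantini, and G. Ottaviani (2013) "Refined Methods for the Identifiability of Tensors," arXiv:1303.6915.

[4] Chiantini, L. and C. Ciliberto (2006) "On the Concept of k-Secant Order of a Variety," *Journal of the London Mathematical Society* 73: 436–454.

[5] Chiantini, L. and G. Ottaviani (2012) "On Generic Identifiability of 3-Tensors of Small Rank," *SIAM Journal on Matrix Analysis and Applications* 33: 1018–1037.

[6] Derksen, H. (2013) "Kruskal's Uniqueness Inequality Is Sharp," *Linear Algebra and its Applications* 438: 708–712.

[7] Domanov, I. and L. De Lathauwer (2013) "On the Uniqueness of the Canonical Polyadic Decomposition of Third-Order Tensors, Part II: Uniqueness of the Overall Decomposition," arXiv:1301.4603.

[8] Gu, Y. and G. Xu (2018) "Partial Identifiability of Restricted Latent Class Models," arXiv:1803.04353.

[9] Hall, P. (1935) "On Representatives of Subsets," *Journal of the London Mathematical Society* 10: 26–30.

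[10] König, D. (1916) "Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre," *Mathematische Annalen* 77: 453–465.

[11] Kops, C., P. Manzini, M. Mariotti, and I. Pasichnichenko (2026) "Identifying Behavioral Types," arXiv:2602.10756.

[12] Kruskal, J. B. (1977) "Three-Way Arrays: Rank and Uniqueness of Trilinear Decompositions, with Application to Arithmetic Complexity and Statistics," *Linear Algebra and its Applications* 18: 95–138.

[13] Lovitz, B. and F. Petrov (2021) "A Generalization of Kruskal's Theorem on Tensor Decomposition," arXiv:2103.15633.

[14] Rado, R. (1942) "A Theorem on Independence Relations," *Quarterly Journal of Mathematics* 13: 83–89.

[15] Strassen, V. (1983) "Rank and Optimal Computation of Generic Tensors," *Linear Algebra and its Applications* 52/53: 645–685.

[16] Taveira Blomenhofer, A. and A. Casarotti (2023) "Nondefectivity of Invariant Secant Varieties," arXiv:2312.12335.

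[17] Wang, H. and M. Yuan (2026) "Identifiability of Nonnegative Tensor Decompositions via Positive Scattering," arXiv:2609.11606.
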